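\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\sM}{\mathsf M}
\newcommand{\sR}{\mathsf R}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Insensitizing controls for fourth order parabolic equations with disjoint control and observation regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that exact insensitizing controls exist for $\partial_t+\Delta^2$ with Navier boundary conditions and zero nominal initial state, without assuming that the control region meets the observation region. The observation region may be any smooth, relatively compact open subset of the domain. If the complement of its closure is connected, the control region may be any nonempty open subset of that complement. The time and the dimension are arbitrary. The source must decay like $\exp(-M/t^{1/3})$ at $t=0$, and the power $1/3$ is optimal. Constant lower order terms $a_1\Delta+a_0$ are allowed, except for at most countably many pairs $(a_0,a_1)$. For small sources, the result extends to $C^1$ globally Lipschitz nonlinearities $F(y,\nabla y,\nabla^2y)$ with $F(0)=0$ whose gradient vanishes at the origin at a H\"older rate. An example shows that the conclusion is false for arbitrary open observation regions.
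\end{abstract}

\section{Introduction}

Fix $T>0$, a bounded smooth domain $D\subset\mathbb R^n$, $n\ge2$, and two nonempty open subsets of $D$, the control region $\omega$ and the observation region $\cO$. We write $Q=D\times(0,T)$, $\Sigma=\partial D\times(0,T)$ and $Q_\omega=\omega\times(0,T)$, and we study the problem
\begin{equation}\label{state}
\begin{cases}
y_t+\Delta^2y+a_1\Delta y+a_0y=F(y,\nabla y,\nabla^2y)+\chi_\omega v+f&\text{in }Q,\\
y=\Delta y=0&\text{on }\Sigma,\\
y(0)=\tau\hat y_0&\text{in }D.
\end{cases}
\end{equation}
Here $a_0,a_1$ are real constants and $f\in L^2(Q)$ is given, while the small number $\tau$ and the unit vector $\hat y_0\in L^2(D)$ are unknown. A control $v\in L^2(Q_\omega)$ \emph{insensitizes} the sentinel
\[
\Phi(y)=\frac12\int_0^T\!\!\int_{\cO}|y|^2\,dx\,dt
\]
if $\partial_\tau\Phi(y)|_{\tau=0}=0$ for every $\hat y_0$.

This notion is due to Lions \cite{Li}. For semilinear heat equations, Bodart and Fabre \cite{BF} obtained approximate insensitizing controls and de Teresa \cite{dT} obtained exact ones. A nonzero nominal initial state cannot be insensitized in general \cite{dT,dTZ}, which is why it is taken to be zero in \eqref{state}. The existence results of \cite{BF,dT} require $\omega\cap\cO\ne\emptyset$. For \emph{approximate} insensitization this hypothesis was removed in an example by Micu, Ortega and de Teresa \cite{MOT}, and then for a class of parabolic equations by Kavian and de Teresa \cite{KT}. Ervedoza, Lissy and Privat \cite{ELP} treated variations of the domain with disjoint regions, obtaining approximate insensitization and exact insensitization in finitely many directions. Exact results with disjoint regions are known under the geometric control condition, for the wave equation \cite{Al} and for parabolic systems whose equations all run forward in time \cite{AL}. For such systems, disjointness can create a positive minimal control time even in one dimension \cite{ABGT}.

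Let $L=-\Delta$ with domain $V=H^2(D)\cap H_0^1(D)$, and put
\[
A=p(L),\qquad p(\mu)=\mu^2-a_1\mu+a_0,\qquad Jy=(y,\nabla y,\nabla^2y).
\]
Let $J^*$ be the adjoint of $J:V\to L^2(D)^{1+n+n^2}$. As in \cite{BF}, a control insensitizes $\Phi$ exactly when the solution of
\begin{equation}\label{cascade}
\begin{cases}
y_t+Ay=F(Jy)+\chi_\omega v+f,&y(0)=0,\\
-q_t+Aq=J^*\big(q\nabla F(Jy)\big)+\chi_\cO y,&q(T)=0
\end{cases}
\end{equation}
satisfies $q(0)=0$; see Lemma \ref{reduction}.

For fourth order parabolic equations in several dimensions, a global Carleman estimate was proved by Guerrero and Kassab \cite{GK}, and semilinear null controllability by Kassab \cite{Ka}. Our starting point is the paper of You and Li \cite{YL}. They study insensitization with bounded variable lower order coefficients, assuming that $\omega\cap\cO\neq\emptyset$ and $\int_Qe^{M/\sqrt t}|f|^2<\infty$. The overlap is essential to their method, since it is there that one adjoint variable is estimated by the other. We know of no earlier exact result for \eqref{state} without it.

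The aim of this paper is to remove the overlap. We use the following hypotheses.
\begin{enumerate}[(H1)]
\item $\cO=K\setminus K_0$, where $K\subset\subset D$ is a nonempty open set with smooth boundary and $K_0\subset K$ is compact, possibly empty. The set $\omega$ meets every connected component of $W=D\setminus\overline K$.
\item For each $\lambda>0$, at most two distinct eigenvalues $\mu$ of $L$ satisfy $|p(\mu)|=\lambda$.
\item $F\in C^1$, $F(0)=0$, and $|\nabla F(\xi)|\le C\min(1,|\xi|^\sigma)$ for some $\sigma>0$.
\end{enumerate}
Hypothesis (H1) holds when $\omega$ and $\cO\subset\subset D$ are any two disjoint balls, however small and far apart. More generally, it holds for every smooth $\cO\subset\subset D$ such that $\omega$ meets each component of $D\setminus\overline\cO$ adjacent to $\partial D$: one obtains $K$ by filling the cavities of $\cO$. This topological condition also appears in \cite[Remark 1.5]{ELP}. Hypothesis (H2) holds if $A\ge0$, and also if $a_1\le0$, so it covers $A=\Delta^2$. If it fails, then $p(\mu)=p(\mu')=-p(\mu'')$ for three distinct eigenvalues, and these determine $a_0$ and $a_1$. So it excludes at most countably many pairs $(a_0,a_1)$.

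Set $|f|_M^2=\int_Qe^{M/t^{1/3}}|f|^2\,dx\,dt$. Our results are as follows.
\begin{enumerate}[(a)]
\item Under (H1) and (H2), with $F=0$, there is $M>0$ such that every $f$ with $|f|_M<\infty$ admits an insensitizing control (Corollary \ref{linear}).
\item Under (H1)--(H3), the same holds for the semilinear equation if $|f|_M$ is small (Theorem \ref{semilinear}).
\item For $A=\Delta^2$ and $\dist(\omega,\cO)>0$, statement (a) is false for small $M$, so the power $1/3$ is optimal. It can also fail for every $M$ if the cavities of $\cO$ accumulate at its outer boundary (Theorem \ref{sharp}).
\end{enumerate}
The class of sources in (a) contains that of \cite{YL}. On the other hand, our lower order coefficients are constant and our semilinear result is local.

The role of the order four can be seen on one eigenfunction. Let $A=L^2$, $\cO=K$, $Le=\mu e$ and $(L^2+\mu^2)w=\chi_\cO e$. If $w=0$ in $\omega$, then $w=0$ in $W$ by unique continuation. Hence $z=(L-\mu)w$ belongs to $H_0^2(\cO)$ and solves $(\Delta^2+\mu^2)z=0$ in $\cO$. This clamped problem is coercive, so $z=0$, and then $w=0$ and $e=0$. For the heat equation the corresponding $z$ satisfies no boundary condition, and the argument is not available. The mechanism resembles the absence of real transmission eigenvalues in absorbing media \cite{CK}.

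Most of the paper makes this observation quantitative for sums of eigenfunctions, with no information on spectral gaps. We encode all the eigenfunctions in a spectral window as one solution of a Helmholtz equation whose potential is an almost normal operator, and we carry out the argument above for that solution. An abstract lemma then passes from spectral windows to arbitrary solutions.

Section 2 contains a Carleman estimate with operator potentials and the other tools. Section 3 proves the observability inequality, the linear result and its sharpness. Section 4 treats the semilinear equation.

\section{Preliminaries}

Let $(e_k)$ be a real orthonormal basis of $L^2(D)$ with $Le_k=\mu_ke_k$ and $\mu_k$ nondecreasing, and let $\lambda_k=p(\mu_k)$. We write $\|\cdot\|_\Omega$ for the $L^2(\Omega)$ norm, also for functions with values in a complex Hilbert space, and we omit the subscript when $\Omega=D$. Solutions of the evolution equations are taken in
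\[
X=L^2(0,T;V)\cap H^1(0,T;V'),\qquad Y=L^2(0,T;\Dom A)\cap H^1(0,T;L^2(D)).
\]
We first recall three known facts.

\begin{lemma}\label{known}
\begin{enumerate}[(i)]
\item \textup{(\cite{FI})} Let $\Omega$ be a bounded smooth open set, and let $\omega_0\subset\subset\Omega$ be an open set meeting each of its components. There is $\eta\in C^4(\overline\Omega)$ with $\eta>0$ in $\Omega$, $\eta=0$ on $\partial\Omega$ and $\nabla\eta\ne0$ on $\overline\Omega\setminus\omega_0$.
\item \textup{(\cite{LR,LZ,JL})} For each nonempty open $\omega'\subset D$ there is $C$ such that $\|u\|\le e^{C\Lambda}\|u\|_{\omega'}$ whenever $\Lambda\ge1$ and $u=\sum_{\mu_k\le\Lambda^2}u_ke_k$.
\item There are $C>0$ and $\theta\in(0,1)$ such that every bounded holomorphic function $g$ on $\{|z|<4\}$ satisfies
\[
\sup_{|z|\le2}|g|\le C\|g\|_{L^2(-1,1)}^\theta\sup_{|z|<4}|g|^{1-\theta}.
\]
\end{enumerate}
\end{lemma}

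Part (iii) is the two-constants theorem combined with the inequality $\|g\|_\infty^2\le C\|g\|_{L^2}\|g\|_{H^1}$ on $(-1,1)$. Parts (ii) and (iii) extend to Hilbert space values, by summing over coordinates and by pairing with unit vectors, respectively.

The next lemma follows the classical computation of \cite{FI}, with two changes. The potential is an operator, and the usual loss of half a power of $s$ is avoided near the zero set of the weight.

\begin{lemma}\label{carleman}
Let $\Omega$ be a bounded smooth open set and $\sM$ a bounded operator on a Hilbert space $\mathcal H$, independent of $x$.
\begin{enumerate}[(i)]
\item Let $\omega_0\subset\Omega$ be open, possibly empty. Let $\eta\in C^4(\overline\Omega)$ be nonnegative or nonpositive, with $\nabla\eta\neq0$ on $\overline\Omega\setminus\omega_0$. Put $\alpha=e^{\gamma\eta}-1$. For every $\gamma\ge\gamma_0(\Omega,\omega_0,\eta)$ there is $C$, independent of $\mathcal H$ and $\sM$, such that
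\begin{equation}\label{carl}
\int_\Omega\frac{e^{2s\alpha}|u|^2}{(1+s|\alpha|)^2}\le\frac Cs\int_{\partial\Omega}e^{2s\alpha}\big(|u|^2+s^{-2}|\nabla u|^2\big)+C\int_{\omega_0}e^{2s\alpha}|u|^2
\end{equation}
whenever $u\in H^2(\Omega;\mathcal H)$, $\Delta u+\sM u=0$ and $s\ge C(1+\|\sM\|^{1/2}+\|[\sM^*,\sM]\|^{1/3})$.
\item Let $\alpha=|x-x_0|^2/2$ with $\dist(x_0,\Omega)\ge1$. If $u\in H^2_0(\Omega;\mathcal H)$ and $s^3\ge\|[\sM^*,\sM]\|$, then
\[
s^{3/2}\|e^{s\alpha}u\|_\Omega\le\|e^{s\alpha}(\Delta+\sM)u\|_\Omega .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\sM=\sM_1+i\sM_2$ with $\sM_1,\sM_2$ self-adjoint, and let $w=e^{s\alpha}u$. Then $e^{s\alpha}(\Delta+\sM)u=P_1w+P_2w$, where
\[
P_1w=\Delta w+s^2|\nabla\alpha|^2w+\sM_1w,\qquad P_2w=-2s\nabla\alpha\cdot\nabla w-s(\Delta\alpha)w+i\sM_2w.
\]
Integration by parts gives, up to boundary terms,
\begin{equation}\label{comm}
\begin{split}
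2\re(P_1w,P_2w)=\int_\Omega\Big\{&4s\sum_{i,j}\partial_{ij}\alpha\,\langle\partial_iw,\partial_jw\rangle+\tfrac12\langle[\sM^*,\sM]w,w\rangle\\
&+\big(4s^3\nabla^2\alpha(\nabla\alpha,\nabla\alpha)-s\Delta^2\alpha\big)|w|^2\Big\}.
\end{split}
\end{equation}
Here the product of $\sM_1w$ with the scalar part of $P_2w$, and that of $i\sM_2w$ with the scalar part of $P_1w$, contribute only boundary terms. In case (ii) there are no boundary terms and the right side is at least $s^3\|w\|_\Omega^2$. This proves (ii).

In case (i) we have $\|\sM\|\le s^2$, so the boundary terms are bounded by $CI_\partial$, where $I_\partial=\int_{\partial\Omega}(s^3|w|^2+s|\nabla w|^2)$. Let $\xi=e^{\gamma\eta}$, so that $\nabla^2\alpha=\gamma^2\xi\nabla\eta\otimes\nabla\eta+\gamma\xi\nabla^2\eta$. With $C_1$ independent of $\gamma$, \eqref{comm} yields
\begin{align*}
2\re(P_1w,P_2w)\ge{}&\int_\Omega s^3\xi^3(4\gamma^4|\nabla\eta|^4-C_1\gamma^3)|w|^2-C_1s\gamma\int_\Omega\xi|\nabla w|^2\\
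&-C\big(s+\|[\sM^*,\sM]\|\big)\|w\|_\Omega^2-CI_\partial.
\end{align*}
Pairing $P_1w$ with $s\gamma\xi w$ gives, with $C_2$ independent of $\gamma$,
\[
C_1s\gamma\int_\Omega\xi|\nabla w|^2\le\|P_1w\|_\Omega^2+C_2s^3\gamma^3\int_\Omega\xi^3|w|^2+C(s^2+s\|\sM\|)\|w\|_\Omega^2+CI_\partial.
\]
Take $\gamma$ such that $4\gamma|\nabla\eta|^4\ge C_1+C_2+1$ outside $\omega_0$. Since $P_1w+P_2w=0$, for $s$ as in the statement we obtain
\begin{equation}\label{P2}
\|P_2w\|_\Omega^2\le CI_\partial+Cs^3\|w\|_{\omega_0}^2.
\end{equation}
Next, $\re\langle P_2w,w\rangle=-s\nabla\cdot(|w|^2\nabla\alpha)$ pointwise. Multiply this by $\varrho=s^2/(1+s|\alpha|)$ and integrate. Since $s\nabla\varrho\cdot\nabla\alpha=\pm\varrho^2|\nabla\alpha|^2$ with a fixed sign,
\[
\int_\Omega\varrho^2|\nabla\alpha|^2|w|^2\le\|P_2w\|_\Omega\|\varrho w\|_\Omega+CI_\partial .
\]
With \eqref{P2} this gives $\|\varrho w\|_\Omega^2\le CI_\partial+Cs^4\|w\|_{\omega_0}^2$. Dividing by $s^4$ proves \eqref{carl}.
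\end{proof}

Our potentials will be functions of the backward shift of a weighted Bergman space.

\begin{lemma}\label{shift}
Let $N\ge1$ be an integer, $b_j=\binom{N+j}{j}^{1/2}$, and $\mathbf k(\zeta)=(b_j\zeta^j)_{j\ge0}\in\ell^2$ for $|\zeta|<1$. There is a contraction $S$ on $\ell^2$ such that, for every $g$ holomorphic near $\{|\zeta|\le2\}$,
\[
g(S)\mathbf k(\zeta)=g(\zeta)\mathbf k(\zeta),\qquad\|[g(S)^*,g(S)]\|\le\frac4N\sup_{|\zeta|\le2}|g|^2.
\]
\end{lemma}

\begin{proof}
Let $(Sx)_j=\big(\frac{j+1}{N+j+1}\big)^{1/2}x_{j+1}$. Then $S\mathbf k(\zeta)=\zeta\mathbf k(\zeta)$. The operator $[S,S^*]$ is diagonal, with entries $N/((N+j)(N+j+1))\le1/N$. Hence $\|[S^{*i},S^j]\|\le ij/N$. Finally, the Taylor coefficients of $g$ satisfy $\sum j|g_j|\le2\sup_{|\zeta|\le2}|g|$.
\end{proof}

The following lemma passes from the spectral windows
\[
I_\Lambda=\big[\tfrac78\Lambda^4,\tfrac98\Lambda^4\big]
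\]
to all analytic vectors. The idea is that a suitable power of the operator concentrates a given vector in one window.

\begin{lemma}\label{windows}
Let $\cA$ be a self-adjoint operator with $|\cA|\ge\Lambda_0^4$, $\Lambda_0\ge1$, and let $\cB$ be a bounded operator into another Hilbert space. Suppose that, for all $\Lambda\ge\Lambda_0$ and all $U$ in the spectral subspace of $|\cA|$ associated with $I_\Lambda$,
\begin{equation}\label{winhyp}
\|U\|\le e^{C_0\Lambda}\max_{0\le j\le C_0\Lambda}\Lambda^{-4j}\|\cB\cA^jU\|.
\end{equation}
Then there is $C$ such that every $U\in\bigcup_{r>0}\Dom e^{r|\cA|}$ satisfies
\[
\|U\|\le\sup_{m\ge1}\frac{C^m}{(m!)^4}\|\cB\cA^mU\|.
\]
\end{lemma}

\begin{proof}
Let $U\ne0$, $N_j=\|\cA^jU\|$ and $r_j=N_{j+1}/N_j$. By the Cauchy--Schwarz inequality, $r_j$ is nondecreasing, and $r_j\ge\Lambda_0^4$. If $U\in\Dom e^{r|\cA|}$, then $r_j^j\le N_{2j}/N_0\le C_U(2j)!\,r^{-2j}$, so $r_j=O(j^2)$.

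Let $\beta\le\min(1/400,1/(800C_0))$ be a positive number, to be fixed below independently of $U$. Let $k_1$ be the first positive integer with $r_{k_1}\le(\beta k_1)^4$, and put
\[
\Lambda=\beta k_1\ge\Lambda_0,\qquad\ell=\lfloor k_1/200\rfloor,\qquad k=k_1-\ell .
\]
Then $k_1\ge400$ and $\ell\ge\Lambda/(400\beta)\ge2C_0\Lambda$. By the minimality of $k_1$ and monotonicity,
\[
0.96\,\Lambda^4\le r_j\le\Lambda^4\qquad(k-\ell\le j<k+\ell).
\]
Split $\cA^kU=U_-+U_0+U_+$ according as $|\cA|$ lies below, in or above $I_\Lambda$. For $0\le j\le\ell/2$,
\begin{align*}
\Lambda^{-4j}\|\cA^jU_-\|&\le(\tfrac78\Lambda^4)^\ell N_{k-\ell}\le0.95^\ell N_k,\\
\Lambda^{-4j}\|\cA^jU_+\|&\le\Lambda^{-4j}(\tfrac98\Lambda^4)^{j-\ell}N_{k+\ell}\le0.95^\ell N_k.
\end{align*}
Applying \eqref{winhyp} to $U_0$, we get
\[
N_k\le e^{C_0\Lambda}\max_{j\le\ell/2}\Lambda^{-4j}\|\cB\cA^{k+j}U\|+2\big(1+\|\cB\|e^{C_0\Lambda}\big)0.95^{\Lambda/(400\beta)}N_k .
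\]
Fix $\beta$ so that the coefficient of $N_k$ on the right is at most $1/2$ for all $\Lambda\ge1$. Since $N_{k+j}\le\Lambda^{4j}N_k$, there is $m\in[k,k_1]$ with $N_m\le2e^{C_0\Lambda}\|\cB\cA^mU\|$. The minimality of $k_1$ also gives $N_m\ge N_0\prod_{j=1}^{m-1}(\beta j)^4$. As $\Lambda\le m$, the lemma follows.
\end{proof}

We end this section with the usual reduction to the cascade system.

\begin{lemma}\label{reduction}
Let $F\in C^1$ have bounded gradient. Then $v$ insensitizes $\Phi$ if and only if the solution $(y,q)\in Y\times X$ of \eqref{cascade} satisfies $q(0)=0$.
\end{lemma}

\begin{proof}
Since $F$ is globally Lipschitz, \eqref{state} has a unique solution $y_\tau\in X$, and $\|y_\tau-y\|_X\le C|\tau|$. The quotient $(y_\tau-y)/\tau$ solves a linear equation whose coefficients are uniformly bounded and converge in measure to $\nabla F(Jy)$. By the energy estimate, it converges in $X$ to the solution of $\phi_t+A\phi=\nabla F(Jy)\cdot J\phi$, $\phi(0)=\hat y_0$. Testing the equation for $q$ with $\phi$ gives
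\[
\partial_\tau\Phi(y_\tau)|_{\tau=0}=\int_Q\chi_\cO\,y\phi=\int_Dq(0)\hat y_0.\qedhere
\]
\end{proof}

\section{The linear case}

In this section $F=0$. The adjoint system of \eqref{cascade}, with an additional source $g$, is
\begin{equation}\label{adjoint}
\varphi_t+A\varphi=g,\qquad-\psi_t+A\psi=\chi_\cO\varphi,\qquad\psi(T)=0.
\end{equation}
Let $\lambda_*=1+|\min_k\lambda_k|$. For $u$ in the closed span of the $e_k$ with $\lambda_k\ge\lambda_*$, define
\[
Gu=\int_0^\infty e^{-tA}\chi_\cO e^{-tA}u\,dt.
\]
Then $\|G\|\le1$ and $Ge_k=(A+\lambda_k)^{-1}(\chi_\cO e_k)$. If also $u\in\Dom A$, then
\begin{equation}\label{lyap}
AGu+GAu=\chi_\cO u.
\end{equation}
Thus, when $g=0$ and $\varphi$ has only high frequencies, $\psi$ is the sum of $G\varphi$ and a solution of the homogeneous backward equation. A separation of this kind underlies the unique continuation argument of \cite{KT}. Our main estimate recovers both parts from $\omega$ within one spectral window.

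\begin{proposition}\label{key}
Assume \textup{(H1)}. There are $C_0,\Lambda_0\ge1$, with $\frac78\Lambda_0^4\ge\lambda_*$, such that for all $\Lambda\ge\Lambda_0$ and all $u,w\in\operatorname{span}\{e_k:\lambda_k\in I_\Lambda\}$,
\begin{equation}\label{keyest}
\|u\|+\|w\|\le e^{C_0\Lambda}\max_{0\le j\le C_0\Lambda}\Lambda^{-4j}\|GA^ju+(-A)^jw\|_\omega .
\end{equation}
\end{proposition}

\begin{proof}
Throughout, $\Lambda$ is large and the constants do not depend on $\Lambda$, $u$ or $w$. Let $\Gamma=\partial K$. For an open set $\Omega$ and a hypersurface $\Gamma'$, put
\[
\|h\|_{2,\Omega}=\sum_{j=0}^2\Lambda^{-j}\|\nabla^jh\|_\Omega,\qquad[h]_{\Gamma'}^2=\Lambda^{-1}\int_{\Gamma'}\big(|h|^2+\Lambda^{-2}|\nabla h|^2\big).
\]
On a fixed smooth set $\Omega$ we have $\int_{\partial\Omega}|h|^2\le C\|h\|_{L^2}\|h\|_{H^1}$ and $\|h\|_{H^1}^2\le C\|h\|_{L^2}\|h\|_{H^2}$. These give
\begin{equation}\label{trace}
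[h]_{\partial\Omega}\le C\|h\|_\Omega^{1/4}\|h\|_{2,\Omega}^{3/4}.
\end{equation}

\emph{Step 1. An equation with values in $\ell^2$.}
Let $a_2=a_0-a_1^2/4$ and
\[
\lambda(\zeta)=\Lambda^4\Big(1+\frac\zeta4\Big),\quad m_0(\zeta)=\frac{a_1}2+\sqrt{\lambda(\zeta)-a_2},\quad m_\pm(\zeta)=\frac{a_1}2\pm i\sqrt{\lambda(\zeta)+a_2}.
\]
The functions $m_0,m_\pm$ are holomorphic near $\{|\zeta|\le2\}$ and bounded there by $2\Lambda^2$, and
\begin{equation}\label{factor}
p(\mu)+\lambda(\zeta)=(\mu-m_+(\zeta))(\mu-m_-(\zeta)).
\end{equation}
If $\lambda_k\in I_\Lambda$, then $\lambda_k=\lambda(\zeta_k)$ with $\zeta_k\in[-\frac12,\frac12]$, and $\mu_k=m_0(\zeta_k)$.

Apply Lemma \ref{shift} with $N=\lceil C_*\Lambda\rceil$. The constant $C_*\ge1$ will be fixed in Step 5, and no constant introduced before that choice depends on it. Define the commuting operators
\[
\sM_0=m_0(S),\qquad\sR=\sqrt{\lambda(S)+a_2},\qquad\sM_\pm=m_\pm(S)=\frac{a_1}2\pm i\sR .
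\]
The binomial series gives $\|(1+B)^{1/2}-1\|\le\|B\|$ for $\|B\|<1$. Hence
\begin{equation}\label{Mbounds}
\|\sM_0-\Lambda^2\|,\ \ \|\sR-\Lambda^2\|,\ \ \|\sM_\pm\mp i\Lambda^2\|\le\tfrac12\Lambda^2,\qquad\re\sR^2\ge\tfrac12\Lambda^4 .
\end{equation}
By Lemma \ref{shift},
\begin{equation}\label{normal}
\|[\sM^*,\sM]\|\le16\Lambda^3/C_*\qquad\text{for }\sM=\sM_0,\sM_+,\sM_- .
\end{equation}
So Lemma \ref{carleman}(i) applies to these three operators for $s\ge C\Lambda$. Moreover, $\|(L\mp i\Lambda^2)^{-1}\|\le\Lambda^{-2}$. By \eqref{Mbounds} and elliptic regularity, the operators $R_\pm=(L-\sM_\pm)^{-1}$ exist on $L^2(D;\ell^2)$ and satisfy
\begin{equation}\label{resolvent}
\|R_\pm h\|_{2,D}\le C\Lambda^{-2}\|h\|.
\end{equation}

For $u=\sum u_ke_k$, set
\[
E=\sum u_ke_k\mathbf k(\zeta_k),\qquad\Psi=R_+R_-(\chi_\cO E)=\sum u_k(Ge_k)\mathbf k(\zeta_k),
\]
where the last equality follows from \eqref{factor}. Then $LE=\sM_0E$ and $\|E\|_{2,D}\le C\|E\|$. The zeroth component of $E$ is $u$. Steps 2--6 will prove that
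\begin{equation}\label{goal}
\|E\|\le e^{C\Lambda}\|\Psi\|_\omega .
\end{equation}
We compare all quantities with the size of the Cauchy data of $E$ on $\Gamma$,
\[
\Xi=[E]_\Gamma .
\]

\emph{Step 2. The Cauchy data control $E$.}
Let $d=\dist(\cdot,\Gamma)$ and $\Gamma_r=\{d<r\}$. Fix $r_0$ such that $\Gamma_{3r_0}$ is a tubular neighbourhood of $\Gamma$ contained in $D\setminus K_0$. Apply Lemma \ref{carleman}(i) to $E$ in $K\cap\Gamma_{2r_0}$ and in $W\cap\Gamma_{2r_0}$, with $\eta=-d$, $\omega_0=\emptyset$ and the same $\gamma$. Use \eqref{trace} on $\{d=2r_0\}$. With $c_j=1-e^{-j\gamma r_0}$ and $s\ge C\Lambda$, we obtain
\[
\int_{\Gamma_{2r_0}}\frac{e^{2s\alpha}|E|^2}{(1+s|\alpha|)^2}\le C\Xi^2+Ce^{-2c_2s}\|E\|^2 .
\]
By Lemma \ref{known}(ii) on $\Gamma_{r_0}$, the left side is at least $(1+s)^{-2}e^{-2c_1s-C\Lambda}\|E\|^2$. Since $c_1<c_2$, the last term on the right is absorbed if $s$ is a sufficiently large fixed multiple of $\Lambda$. For this $s$, the function $s|\alpha|$ is bounded on $\Gamma_{2/\Lambda}$ uniformly in $\Lambda$, so $\|E\|_{\Gamma_{2/\Lambda}}\le C\Xi$. Using also interior elliptic estimates on balls of radius $1/\Lambda$, we conclude that
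\begin{equation}\label{Enear}
\|E\|\le e^{C\Lambda}\Xi,\qquad\|E\|_{2,\Gamma_{1/\Lambda}}\le C\Xi .
\end{equation}

\emph{Step 3. Two layer potentials.}
Define
\[
h_\pm=(\sM_0-\sM_\pm)R_\pm(\chi_KE)-\chi_KE .
\]
Then $(\Delta+\sM_\pm)h_\pm=0$ in $K$ and in $W$, and $h_\pm+\chi_KE\in H^2(D;\ell^2)$. Let $\vartheta=\vartheta_0(\Lambda d)$, where $\vartheta_0\in C_c^\infty(-1,1)$ equals $1$ near $0$. The function $E_1=(1-\vartheta)\chi_KE$ is smooth and compactly supported in $K$. By \eqref{Enear}, $\|\vartheta E\|_{2,D}\le C\Xi$ and
\begin{equation}\label{E1}
g_1:=(L-\sM_0)E_1=-\chi_K(L-\sM_0)(\vartheta E),\qquad\|g_1\|\le C\Lambda^2\Xi .
\end{equation}
Since $(\sM_0-\sM_\pm)R_\pm E_1=E_1-R_\pm g_1$, we have
\[
h_\pm=R_\pm\big((\sM_0-\sM_\pm)\chi_K\vartheta E-g_1\big)-\chi_K\vartheta E .
\]
Therefore \eqref{resolvent} gives
\begin{equation}\label{hbound}
\|h_\pm\|_{2,K}+\|h_\pm\|_{2,W}\le C\Xi .
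\end{equation}

\emph{Step 4. Coercivity.}
Let $\Theta=\|h_+\|_W+\|h_-\|_W$, so that $\Theta\le C\Xi$. We claim the reverse inequality,
\begin{equation}\label{coercive}
\Xi\le C\Theta .
\end{equation}
Superscripts $K$ and $W$ will indicate the side from which a trace on $\Gamma$ is taken. By \eqref{trace} and \eqref{hbound}, $[h_\pm^W]_\Gamma\le C\Theta^{1/4}\Xi^{3/4}$. The function $z=h_+-h_-$ belongs to $H^2(D;\ell^2)$, so its traces from both sides agree and
\[
[z]_\Gamma\le C\Theta^{1/4}\Xi^{3/4}.
\]
In $K$, put $z_1=i\sR(h_++h_-)$. Then $[z_1]_\Gamma\le C\Lambda^2\Xi$ and
\[
(-\Delta-\tfrac{a_1}2)z=z_1,\qquad(-\Delta-\tfrac{a_1}2)z_1=-\sR^2z .
\]
Green's formula in $K$ gives
\[
\|z_1\|_K^2+\re\int_K\langle\sR^2z,z\rangle=\re\int_\Gamma\big(\langle\partial_\nu z_1,z\rangle-\langle z_1,\partial_\nu z\rangle\big)\le C\Lambda^4\Theta^{1/4}\Xi^{7/4}.
\]
By \eqref{Mbounds}, the left side is at least $\frac14\Lambda^4(\|h_++h_-\|_K^2+\|h_+-h_-\|_K^2)$. Hence $\|h_+\|_K\le C\Theta^{1/8}\Xi^{7/8}$, and \eqref{trace} gives $[h_+^K]_\Gamma\le C\Theta^{1/32}\Xi^{31/32}$. On $\Gamma$ we have $E=h_+^W-h_+^K$, and the same identity holds for the gradients. Thus $\Xi\le C\Theta^{1/32}\Xi^{31/32}$, which is \eqref{coercive}.

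\emph{Step 5. The cavities are negligible.}
Let
\[
U_\pm=(\sM_0-\sM_\pm)R_\pm(\chi_\cO E)=(\sM_0-\sM_\pm)(L-\sM_\mp)\Psi .
\]
In $W$ we have $h_\pm-U_\pm=(\sM_0-\sM_\pm)R_\pm(\chi_{K_0}E)$. Choose $\beta\in C^\infty(\overline D)$ with $\beta=0$ on $K_0$ and $\beta=1$ on $W$. For $0<c\le1$, the function $Z=e^{c\Lambda\beta}R_\pm(\chi_{K_0}E)$ satisfies
\[
\|(L-\sM_\pm)Z\|\le\|E\|_{K_0}+Cc\Lambda^2\|Z\|_{2,D}.
\]
Fix $c$ so small that \eqref{resolvent} absorbs the last term. Then
\[
\|h_\pm-U_\pm\|_{2,W}\le Ce^{-c\Lambda}\|E\|_{K_0}.
\]
Now apply Lemma \ref{carleman}(ii) to $E_1$ in $K$, with $s=c'\Lambda$ and $c'=c/(4\max_{\overline K}\alpha)$. By \eqref{normal} this is allowed once we fix $C_*\ge16/(c')^3$. Since $E_1=E$ on $K_0$, \eqref{E1} gives $\|E\|_{K_0}\le C\Lambda^{1/2}e^{c\Lambda/4}\Xi$. Consequently
\begin{equation}\label{cavity}
\|h_\pm-U_\pm\|_{2,W}\le Ce^{-c\Lambda/2}\Xi .
\end{equation}

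\emph{Step 6. Propagation from $\omega$.}
By (H1) there is an open set $\omega_0\subset\subset\omega\cap W$ meeting every component of $W$. In $W$ we have $(\Delta+\sM_\pm)U_\pm=0$. Also $[U_\pm]_{\partial W}\le C\Xi$, by \eqref{trace}, \eqref{hbound} and \eqref{cavity}. Apply Lemma \ref{carleman}(i) in $W$, with $\eta$ from Lemma \ref{known}(i) and $s=\Lambda/\delta^2$, where $\delta$ is small. Here $\alpha=0$ on $\partial W$ and $e^{s\alpha}\ge1+s\alpha$, so
\[
\|U_\pm\|_W\le C\delta\,\Xi+e^{C\Lambda/\delta^2}\|U_\pm\|_{\omega_0},
\]
with $C$ independent of $\delta$. Since $(\Delta^2+a_1\Delta+a_0)\Psi=-\lambda(S)\Psi$ in $W$, interior regularity gives $\|U_\pm\|_{\omega_0}\le C\Lambda^6\|\Psi\|_\omega$. Together with \eqref{coercive} and \eqref{cavity}, this yields
\[
\Xi\le C(\delta+e^{-c\Lambda/2})\Xi+C\Lambda^6e^{C\Lambda/\delta^2}\|\Psi\|_\omega .
\]
Fix $\delta$ small and take $\Lambda$ large. Then \eqref{goal} follows from \eqref{Enear}.

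\emph{Step 7. Conclusion.}
The $j$th component of $\Psi$ is $\Psi_j=b_jG\big(4(\Lambda^{-4}A-1)\big)^ju$. Since $b_j\le2^{(N+j)/2}$ and $|\zeta_k|\le\frac12$,
\[
\|\Psi_j\|\le2^{(N-j)/2}\|u\|,\qquad\|\Psi_j\|_\omega\le2^{(N+j)/2}8^j\max_{i\le j}\Lambda^{-4i}\|GA^iu\|_\omega .
\]
Insert these bounds in \eqref{goal}, using the first for $j>C'\Lambda$ and the second for $j\le C'\Lambda$. For $C'$ large the terms with $j>C'\Lambda$ are absorbed, because $\|u\|\le\|E\|$. We obtain
\begin{equation}\label{onesided}
\|u\|\le e^{C_1\Lambda}\max_{j\le C_1\Lambda}\Lambda^{-4j}\|GA^ju\|_\omega .
\end{equation}

It remains to include $w$. Let $P(\lambda)=2^{-\ell}(1+\Lambda^{-4}\lambda)^\ell$. Its coefficients as a polynomial in $\Lambda^{-4}\lambda$ are positive and sum to $1$. For $\lambda\in I_\Lambda$ we have $P(\lambda)\ge(15/16)^\ell$ and $|P(-\lambda)|\le16^{-\ell}$. Let $\mathfrak m$ be the maximum in \eqref{keyest}, taken over $j\le C_1\Lambda+\ell$. For $j\le C_1\Lambda$,
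\[
\Lambda^{-4j}\|GA^jP(A)u\|_\omega\le\mathfrak m+\Lambda^{-4j}\|A^jP(-A)w\|\le\mathfrak m+(9/8)^j16^{-\ell}\|w\|.
\]
Apply \eqref{onesided} to $P(A)u$ and Lemma \ref{known}(ii) to $w$. With $C$ independent of $\ell$, this gives
\[
\|u\|\le e^{C\Lambda}\big(2^\ell\mathfrak m+15^{-\ell}\|w\|\big),\qquad\|w\|\le e^{C\Lambda}\big(\mathfrak m+\|u\|\big).
\]
Choosing $\ell=\lceil C''\Lambda\rceil$ with $C''$ large proves \eqref{keyest}.
\end{proof}

We can now prove the observability inequality.

\begin{theorem}\label{observability}
Assume \textup{(H1)} and \textup{(H2)}. There is $C>0$ such that, for $0\le t_1<t\le T/2$, every solution of \eqref{adjoint} on $(t_1,T)$ with $g=0$ and $\varphi(t_1)\in L^2(D)$ satisfies
\begin{equation}\label{obs}
\|\varphi(t)\|\le Ce^{C/(t-t_1)^{1/3}}\|\psi\|_{L^2(\omega\times(t_1,T))}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\cN=\|\psi\|_{L^2(\omega\times(t_1,T))}$. Let $\mathcal V$ be the closed span of the $e_k$ with $\lambda_k\ge\Lambda_0^4$, let $\Pi$ be the orthogonal projection onto $\mathcal V$, and let $P_0(\lambda)=\prod_{\lambda_k<\Lambda_0^4}(\lambda-\lambda_k)$. The formula
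\[
\psi(z)=(T-z)\int_0^1e^{-s(T-z)A}\chi_\cO\,\varphi\big(z+s(T-z)\big)\,ds
\]
extends $\psi$ holomorphically to $t_1<\re z<T$, with $\|\psi(z)\|\le C|T-z|\,\|\varphi(\re z)\|$. Since $A\psi=\psi_t+\chi_\cO\varphi$, the function $\psi$ is smooth on $(t_1,T)$ with values in $\Dom A$.

\emph{Step 1. High frequencies.}
By \eqref{lyap}, the function $w_0=P_0(-\partial_t)\psi-GP_0(A)\varphi$ solves $w_0'=Aw_0$. Put $u=P_0(-A)P_0(A)\varphi$ and $w=P_0(A)w_0$. Both take values in $\mathcal V$, and $\tilde\psi=P_0(\partial_t)P_0(-\partial_t)\psi$ satisfies
\[
(-\partial_t)^m\tilde\psi=GA^mu+(-A)^mw\qquad(m\ge0).
\]
Also $\|\Pi\varphi(t)\|\le C\|u(t)\|$, because $\Lambda_0^4\ge\lambda_*$ implies $P_0(\pm\lambda_k)\neq0$ for $\lambda_k\ge\Lambda_0^4$.

On $\mathcal V\times\mathcal V$ let $\cA=A\oplus(-A)$ and $\cB(u,w)=(Gu+w)|_\omega$. Proposition \ref{key} gives \eqref{winhyp}. For small $r>0$ we have $u(t)=e^{-rA}u(t-r)$ and $w(t)=e^{-rA}w(t+r)$. So Lemma \ref{windows} applies to $(u(t),w(t))$, and
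\[
\|\Pi\varphi(t)\|\le\sup_{m\ge1}\frac{C^m}{(m!)^4}\|\partial_t^m\tilde\psi(t)\|_\omega .
\]
Let $0<4r<t-t_1$. By Lemma \ref{known}(iii),
\[
\sup_{|z-t|\le2r}\|\psi(z)\|_\omega\le C(r^{-1/2}\cN)^\theta\|\varphi(t-4r)\|^{1-\theta}.
\]
By Cauchy's estimates, $\|\partial_t^m\tilde\psi(t)\|_\omega$ is at most $Cm!\,r^{-m-2\deg P_0}$ times this supremum. Since $x^m/(m!)^3\le e^{3x^{1/3}}$ for $x\geq0$, we arrive at
\begin{equation}\label{high}
\|\Pi\varphi(t)\|\le Ce^{C/r^{1/3}}\cN^\theta\|\varphi(t-4r)\|^{1-\theta}.
\end{equation}

\emph{Step 2. Low frequencies.}
We first show that if $\Pi\varphi=0$ and $\psi=0$ in $\omega\times(T/2,T)$, then $\varphi=0$. In this case $w_0=P_0(-\partial_t)\psi$ vanishes in $\omega\times(T/2,T)$. Fix $t\in(T/2,T)$. Since $w_0(t)=e^{-rA}w_0(t+r)$, the part of $w_0(t)$ with $\mu_k>\Lambda^2$ is $O(e^{-r\Lambda^4/2})$. By Lemma \ref{known}(ii), the remaining part is $O(e^{C\Lambda-r\Lambda^4/2})$. Letting $\Lambda\to\infty$ gives $w_0(t)=0$. So on $(T/2,T]$ the function $\psi$ is an exponential polynomial in $t$ with coefficients in $\Dom A$, and
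\[
\psi^{(m+1)}(T)=A\psi^{(m)}(T)-\chi_\cO(-A)^m\varphi(T)\qquad(m\ge0).
\]
If $\phi$ and $\chi_\cO\phi$ both belong to $H^4(D)$, then the derivatives of $\chi_\cO\phi$ up to order four equal $\chi_\cO$ times those of $\phi$. Indeed, $\cO$ is open, and the derivatives of a Sobolev function vanish almost everywhere on its zero set. Starting from $\psi(T)=0$, we therefore find by induction that
\[
\psi^{(2j)}(T)=0,\qquad\psi^{(2j+1)}(T)=-\chi_\cO A^{2j}\varphi(T)\in\Dom A .
\]
Let $\phi$ be the component of $\varphi(T)$ in an eigenspace of $A^2$. It is a polynomial in $A^2$ applied to $\varphi(T)$, so $\chi_\cO\phi\in\Dom A$. By (H2), $(L-\mu)(L-\mu')\phi=0$ for some $\mu,\mu'$; for the kernel of $A$ this holds because $p$ is quadratic. The same equation then holds for $\chi_\cO\phi$, which is thus a finite sum of eigenfunctions vanishing in $W$. Lemma \ref{known}(ii) gives first $\chi_\cO\phi=0$ and then $\phi=0$. Hence $\varphi=0$.

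For a general solution, let $\psi^\flat$ be the part of $\psi$ generated by $(1-\Pi)\varphi$. The range of $1-\Pi$ has finite dimension, so the uniqueness just proved gives, for $t_1<t\le T/2$,
\begin{equation}\label{low}
\|(1-\Pi)\varphi(t)\|\le C\|\psi^\flat\|_{L^2(\omega\times(T/2,T))}\le C\cN+C\|\Pi\varphi(t)\|.
\end{equation}

\emph{Step 3. Absorption.}
This step is a variant of the telescoping argument in \cite{Mi,EMZ}. Fix $\delta\in(0,1)$ with $\theta':=(1-\theta)(1-\delta)^{-1/3}<1$. For $b>0$, let
\[
Z=\sup_{t_1<t\le T/2}e^{-b/(t-t_1)^{1/3}}\|\varphi(t)\|<\infty .
\]
By \eqref{low} and \eqref{high} with $4r=\delta(t-t_1)$,
\[
\|\varphi(t)\|\le C\cN+C\exp\Big(\frac{C+\theta'b}{(t-t_1)^{1/3}}\Big)\cN^\theta Z^{1-\theta}.
\]
Take $b=C/(1-\theta')$. Then $Z\le C\cN+C\cN^\theta Z^{1-\theta}$, and so $Z\le C\cN$. No constant depends on $t_1$, and \eqref{obs} follows.
\end{proof}

For the semilinear problem we need sources in both equations, and solutions that decay at nearly the same rate as the sources, in the spirit of \cite{LTT}. Consider
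\begin{equation}\label{lincascade}
y_t+Ay=\chi_\omega v+f_1,\quad y(0)=0,\qquad-q_t+Aq=\chi_\cO y+f_2,\quad q(T)=0 .
\end{equation}

\begin{theorem}\label{control}
Assume \textup{(H1)} and \textup{(H2)}, and let $0<\varepsilon<1$. There are $M_0,C>0$ with the following property, where $\rho(t)=e^{M_0/t^{1/3}}$. Whenever $\rho^{1+\varepsilon}f_1\in L^2(Q)$ and $\rho^{1+\varepsilon}f_2\in L^2(0,T;V')$, there is a control $v$, depending linearly on $(f_1,f_2)$, such that the solution of \eqref{lincascade} satisfies $q(0)=0$ and
\[
\|\rho v\|_{L^2(Q_\omega)}+\|\rho^{1-\varepsilon}y\|_Y+\|\rho^{1-\varepsilon}q\|_X\le C\big(\|\rho^{1+\varepsilon}f_1\|_{L^2(Q)}+\|\rho^{1+\varepsilon}f_2\|_{L^2(0,T;V')}\big).
\]
\end{theorem}

\begin{proof}
All functions in this proof are real. Let $(\varphi,\psi)$ solve \eqref{adjoint} with $\varphi(0)\in L^2(D)$ and $g\in L^2(Q)$, and put
\[
\cN=\|\rho^{-1}\psi\|_{L^2(Q_\omega)}+\|\rho^{-1}g\|_{L^2(Q)}.
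\]
Fix $\delta\in(0,1)$ with $(1-\delta)^{-1/3}\le1+\varepsilon/4$. For $0<t\le T/2$, let $t_1=(1-\delta)t$. On $(t_1,T)$, subtract from $(\varphi,\psi)$ the solution of \eqref{adjoint} with the same source $g$ whose first component vanishes at $t_1$. Both components of that solution are bounded in $L^2(D)$ by $C\|g\|_{L^2(D\times(t_1,T))}$. Apply Theorem \ref{observability} to the difference. Since $\rho$ decreases, for $M_0$ large we get
\[
\|\varphi(t)\|\le Ce^{C/(\delta t)^{1/3}}\rho(t_1)\cN\le C\rho(t)^{1+\varepsilon/2}\cN .
\]
By Duhamel's formula the last bound holds for all $t\in(0,T]$, and it also holds for $\|\psi(t)\|$. The function $\rho^{-1-\varepsilon}\varphi$ vanishes at $t=0$ and solves the forward equation with a source of norm at most $C\cN$ in $L^2(Q)$. Therefore
\begin{equation}\label{weighted}
\|\rho^{-1-\varepsilon}\psi\|_{L^2(Q)}+\|\rho^{-1-\varepsilon}\varphi\|_{L^2(0,T;V)}\le C\cN .
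\end{equation}

Let $\mathcal F$ be the sum of the weighted norms of $f_1$ and $f_2$ in the statement. By \eqref{weighted}, the linear form
\[
(\rho^{-1}\psi|_{Q_\omega},\rho^{-1}g)\longmapsto\int_Qf_1\psi+\int_0^T\langle f_2,\varphi\rangle
\]
is well defined and has norm at most $C\mathcal F$ on a subspace of $L^2(Q_\omega)\times L^2(Q)$. Let $(\xi_1,\xi_2)$ be its Riesz representative in the closure of that subspace, and set $v=-\rho^{-1}\xi_1$. The duality between \eqref{lincascade} and \eqref{adjoint} gives
\[
\int_Dq(0)\varphi(0)+\int_Qqg=\int_Q(f_1+\chi_\omega v)\psi+\int_0^T\langle f_2,\varphi\rangle=\int_Q\rho^{-1}\xi_2\,g .
\]
Since $\varphi(0)$ and $g$ are arbitrary, $q(0)=0$ and $\rho q=\xi_2$.

By Duhamel's formula, $\|y(t)\|\le C\rho(t)^{-1}\mathcal F$. Also $|(\rho^{1-\varepsilon})'|\le C\rho$. Hence $\rho^{1-\varepsilon}y$ solves the forward equation with zero initial value and a source of norm at most $C\mathcal F$ in $L^2(Q)$. Likewise $\rho^{1-\varepsilon}q$ solves the backward equation with zero final value and a source of norm at most $C\mathcal F$ in $L^2(0,T;V')$. The standard estimates in $Y$ and $X$ complete the proof.
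\end{proof}

Taking $f_1=f$, $f_2=0$, $\varepsilon=1/2$ and $M=3M_0$, and using Lemma \ref{reduction}, we obtain the main linear result.

\begin{corollary}\label{linear}
Assume \textup{(H1)} and \textup{(H2)}, and let $F=0$. There are $M,C>0$ such that, for every $f$ with $|f|_M<\infty$, some control with $\|v\|_{L^2(Q_\omega)}\le C|f|_M$ insensitizes $\Phi$.
\end{corollary}

We next show that the power of $t$ cannot be lowered, and that some hypothesis on $\cO$ is needed.

\begin{theorem}\label{sharp}
Let $F=0$ and $a_0=a_1=0$.
\begin{enumerate}[(i)]
\item If $\dist(\omega,\cO)>0$, there are $M'>0$ and $f$ with $|f|_{M'}<\infty$ for which no control insensitizes $\Phi$.
\item Let $D$ be the unit ball of $\mathbb R^3$ and $\omega=\{3/4<|x|<1\}$. There is an open set $\cO\subset\{|x|<1/2\}$, a countable union of concentric shells, with the following property. For every $T>0$, some $f\in L^2(Q)$ vanishing for $t<T/2$ admits no insensitizing control.
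\end{enumerate}
\end{theorem}

\begin{proof}
If $v$ is an insensitizing control for $f$, then $\int_Qf\psi=-\int_{Q_\omega}v\psi$ for all solutions of \eqref{adjoint} with $g=0$. Suppose that every source in the class under consideration had such a control. The uniform boundedness principle would then give
\begin{equation}\label{necessary}
\|\varpi\psi\|_{L^2(Q)}\le C\|\psi\|_{L^2(Q_\omega)},
\end{equation}
with $\varpi=e^{-M'/(2t^{1/3})}$ in case (i) and $\varpi=\chi_{\{t>T/2\}}$ in case (ii). We test \eqref{necessary} with $\varphi=e^{-\lambda t}\phi$, where $A\phi=\lambda\phi$, $\|\phi\|=1$ and $\lambda$ is large. For this solution,
\begin{equation}\label{lower}
\|\psi(t)\|\ge(\psi(t),\phi)=\frac{e^{-\lambda t}(1-e^{-2\lambda(T-t)})}{2\lambda}\|\phi\|_\cO^2 .
\end{equation}

(i) We have $e^{-tL^2}=\int_{\mathbb R}\mathsf h(r)\cos(t^{1/4}r\sqrt L)\,dr$, where $\mathsf h$ is the inverse Fourier transform of $e^{-\xi^4}$ and $|\mathsf h(r)|\le Ce^{-c|r|^{4/3}}$. Finite speed of propagation for the wave equation gives $\|\chi_\omega e^{-tA}\chi_\cO\|\le Ce^{-c/t^{1/3}}$. So there is $\delta>0$ such that
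\[
\|\psi(t)\|_\omega\le C\int_0^Te^{-c/s^{1/3}-\lambda s}\,ds\le Ce^{-4\delta\lambda^{1/4}} .
\]
The sum $\sum_k\|e_k\|_\cO^2$ is the trace of a projection of infinite rank, so it diverges. By Weyl's law, $\|e_k\|_\cO^2\ge k^{-2}\ge c\lambda_k^{-n/2}$ for infinitely many $k$. Take these eigenfunctions and $M'=\delta^{4/3}$. Using \eqref{lower} for $\delta\le\lambda^{3/4}t\le2\delta$, we find $\|\varpi\psi\|_{L^2(Q)}\ge\lambda^{-C}e^{-3\delta\lambda^{1/4}}$. This contradicts \eqref{necessary}.

(ii) Let $\cO=\{|x|\in\mathcal I\}$, where the open set $\mathcal I\subset(0,1/2)$ is to be chosen. Take $\phi=\sin(\kappa|x|)/(\sqrt{2\pi}|x|)$ with $\kappa\in\pi\mathbb N$, so that $\lambda=\kappa^4$. Put $z=e^{i\pi/4}\kappa$ and $g_\kappa(r)=\sin(\kappa r)\sinh(zr)$. We have $G\phi=-\kappa^{-2}\im(L+i\kappa^2)^{-1}(\chi_\cO\phi)$. For $|x|=r>1/2$,
\[
(L+i\kappa^2)^{-1}(\chi_\cO\phi)(x)=\frac{\sinh(z(1-r))}{\sqrt{2\pi}\,rz\sinh z}\int_{\mathcal I}g_\kappa .
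\]
Thus $\|G\phi\|_\omega\le C|\int_{\mathcal I}g_\kappa|$.

We construct $\mathcal I=\bigcup_{j\ge0}\mathcal I_j$ by induction, starting from $\mathcal I_0=(1/8,1/4)$ and $\kappa_0=0$. Suppose that $\mathcal I'=\mathcal I_0\cup\dots\cup\mathcal I_{j-1}$ lies in $(0,r')$ with $r'<1/2$. Choose an interval $I=(b,b')$ with $r'<b<b'<1/2$ and $|I|\le2^{-j}e^{-2\kappa_{j-1}^5}$. The set
\[
\mathcal C_\kappa=\Big\{\int_I\vartheta g_\kappa:\ \vartheta\text{ measurable},\ 0\le\vartheta\le1\Big\}\subset\mathbb C
\]
is compact and convex. Its support function in the direction $e^{i\beta}$ is $\int_I(\re e^{-i\beta}g_\kappa)_+$, and
\[
\re e^{-i\beta}g_\kappa(r)=\tfrac12e^{\kappa r/\sqrt2}\sin(\kappa r)\cos(\kappa r/\sqrt2-\beta)+O(1).
\]
For all $\beta_1,\beta_2$, the function $\sin(x+\beta_1)\cos(x/\sqrt2+\beta_2)$ changes sign in $(0,10)$, since two consecutive zeros of the first factor cannot both be zeros of the second. By compactness, the integral of its positive part over $(0,10)$ has a positive lower bound independent of $\beta_1,\beta_2$. So for large $\kappa$, the set $\mathcal C_\kappa$ contains the disc of radius $c\kappa^{-1}e^{\kappa b/\sqrt2}$ about $0$.

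On the other hand, $|\int_{\mathcal I'}g_\kappa|\le e^{\kappa r'/\sqrt2}$. Hence $-\int_{\mathcal I'}g_{\kappa_j}\in\mathcal C_{\kappa_j}$ for some $\kappa_j>\kappa_{j-1}$ in $\pi\mathbb N$. Characteristic functions of finite unions of open intervals are weak-$*$ dense in $\{0\le\vartheta\le1\}$. We can therefore choose such a union $\mathcal I_j\subset I$ with $|\int_{\mathcal I'\cup\mathcal I_j}g_{\kappa_j}|\le e^{-\kappa_j^5}$. This completes the induction.

By the choice of lengths, $|\int_{\mathcal I}g_{\kappa_j}|\le2e^{-\kappa_j^5}$ for all $j\ge1$. Since
\[
\psi(t)=e^{-\lambda t}G\phi-e^{-\lambda T}e^{-(T-t)A}G\phi ,
\]
we get $\|\psi\|_{L^2(Q_\omega)}\le Ce^{-\lambda T}$ for $\kappa=\kappa_j$. But $\|\phi\|_\cO\ge c$ because $\mathcal I\supset\mathcal I_0$, so \eqref{lower} gives $\|\varpi\psi\|_{L^2(Q)}\ge c\lambda^{-3/2}e^{-\lambda T/2}$. This contradicts \eqref{necessary}.
\end{proof}

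\section{The semi-linear case}

The loss in the weight in Theorem \ref{control} is arbitrarily small. This lets us treat every exponent $\sigma$ in (H3), in every dimension, with square integrable controls.

\begin{theorem}\label{semilinear}
Assume \textup{(H1)--(H3)}. There are $M,\delta,C>0$ such that, for every $f$ with $|f|_M\le\delta$, some control with $\|v\|_{L^2(Q_\omega)}\le C|f|_M$ insensitizes $\Phi$ for problem \eqref{state}.
\end{theorem}

\begin{proof}
Hypothesis (H3) remains true when $\sigma$ is decreased, so we assume $\sigma<4/n$. Let $r=2+2\sigma$ and $\varepsilon=\sigma/(2+\sigma)$, so that $(1-\varepsilon)(1+\sigma)=1+\varepsilon$. Take $\rho$ from Theorem \ref{control} and put $M=2(1+\varepsilon)M_0$. Then $|f|_M=\|\rho^{1+\varepsilon}f\|_{L^2(Q)}$.

Let $\mathcal Z$ be the Banach space of maps $(\xi,\bar q):Q\to\mathbb R^{1+n+n^2}\times\mathbb R$ with finite norm $\|\rho^{1-\varepsilon}(\xi,\bar q)\|_{L^r(Q)}$. By (H3),
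\[
\rho^{1+\varepsilon}\big(|F(\xi)|+|\bar q\,\nabla F(\xi)|\big)\le C\big|\rho^{1-\varepsilon}(\xi,\bar q)\big|^{1+\sigma}.
\]
This bound and dominated convergence show that $(\xi,\bar q)\mapsto\rho^{1+\varepsilon}(F(\xi),\bar q\,\nabla F(\xi))$ is continuous from $\mathcal Z$ into $L^2(Q)$. Apply Theorem \ref{control} with
\[
f_1=f+F(\xi),\qquad f_2=J^*\big(\bar q\,\nabla F(\xi)\big).
\]
We obtain $(v,y,q)$ with $q(0)=0$ and
\begin{equation}\label{fixed}
\|\rho v\|_{L^2(Q_\omega)}+\|\rho^{1-\varepsilon}y\|_Y+\|\rho^{1-\varepsilon}q\|_X\le C\big(|f|_M+\|(\xi,\bar q)\|_{\mathcal Z}^{1+\sigma}\big).
\end{equation}
Since the control is linear in $(f_1,f_2)$, the triple $(v,y,q)$ depends continuously on $(\xi,\bar q)$ in these norms.

The map $J$ on $Y$ and the identity on $X$ are bounded into $L^\infty(0,T;L^2)\cap L^2(0,T;H^2)$, which embeds in $L^{2+8/n}(Q)$ by the Gagliardo--Nirenberg inequality. Both maps are compact into $L^2(Q)$ by the Aubin--Lions lemma. As $r<2+8/n$, they are compact into $L^r(Q)$. Hence $\mathcal T(\xi,\bar q)=(Jy,q)$ defines a continuous compact map of $\mathcal Z$ into itself, and
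\[
\|\mathcal T(\xi,\bar q)\|_{\mathcal Z}\le C_1\big(|f|_M+\|(\xi,\bar q)\|_{\mathcal Z}^{1+\sigma}\big).
\]
Choose $\delta$ with $C_1(2C_1\delta)^\sigma\le1/2$. For $|f|_M\le\delta$, the map $\mathcal T$ preserves the closed ball of radius $2C_1|f|_M$, and Schauder's theorem provides a fixed point. There $\xi=Jy$ and $\bar q=q$, so $(y,q)$ solves \eqref{cascade} with $q(0)=0$. By Lemma \ref{reduction}, $v$ insensitizes $\Phi$. Its bound follows from \eqref{fixed}.
\end{proof}

\begin{remark}
The Navier conditions and the constancy of $a_0,a_1$ enter through the identity $A=p(L)$, which makes $E$ a solution of a second order equation in Proposition \ref{key}. Our proof does not cover clamped boundary conditions, variable lower order coefficients, or a control region lying entirely in a cavity of $\cO$.
\end{remark}

\end{document}
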